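# Transfer learning with more than two classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeve, Cannings and Samworth (2021) showed that a source sample can be used for binary classification at the full nonparametric rate when its regression function is a cellwise increasing transformation of a smooth target regression function. The transformations need a lower bound on their slopes, but no smoothness. We show that this result cannot be extended to three classes, and we find the rate that replaces it. For $K\ge3$ classes and strongly monotone transfer functions, we prove a minimax lower bound and match it up to logarithmic factors. There are two polynomial penalties. Even if the transfer function is known, the exponent $\beta/(2\beta+d)$ attached to the source sample falls, in the simplest case, to $\beta/(2d)$ when $d>2\beta$. For lower-dimensional data, it depends on the ambient dimension. If the transfer functions are unknown, the exponent $(1+\alpha)/(2+\alpha)$ for calibrating them also falls, to $(1+\alpha)/(K+\alpha)$. For $K\ge5$, the first penalty occurs with uniformly distributed covariates.

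## 1 Introduction

A large sample from a related population is most valuable when little has to be assumed about that population. Reeve, Cannings and Samworth (2021), henceforth RCS, obtained a result of this kind for binary classification. They suppose that the source and target regression functions satisfy $\eta_P\approx g_\ell\circ\eta_Q$ on the cells of an unknown decision tree. Each transfer function $g_\ell$ obeys a condition that holds whenever its slope is at least $\phi$. Only $\eta_Q$ is assumed to be smooth, so $\eta_P$ may be very irregular. Even so, $n_P$ source observations are as useful as $\phi^2n_P$ undistorted ones, apart from the cost of learning the tree and one threshold per cell.

We ask how far this conclusion extends. With $K$ classes, the regression functions take values in the probability simplex $\mathcal S\subseteq\mathbb R^K$. The vector form of a lower bound on the slope is strong monotonicity:
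$$\langle g(z)-g(z'),z-z'\rangle\ge\phi\|z-z'\|^2\qquad\text{for all }z,z'\in\mathcal S.\tag{1}$$
For $K=2$, this implies the condition of RCS, and the transfer functions in their lower bound satisfy it. Their rates are therefore the minimax rates under (1).

As an example, consider a screening programme whose outcomes are positive, negative and inconclusive. The third outcome may never be the most likely one, and so may seem irrelevant to the decision. However, a map satisfying (1) can send a zigzag of height $\epsilon$ and width about $\phi\epsilon^2$ onto a straight line. Oscillations of size about $\phi\epsilon^2$ in the target probability of an inconclusive outcome can then hide a margin of size $\epsilon$ between the other two. Such small oscillations can occur between neighbouring source observations without violating smoothness.

Our main result turns this observation into a minimax lower bound that is sharp up to logarithmic factors. Take $\beta$-Hölder regression functions in dimension $d>2\beta$, with $\phi$ fixed, and ignore logarithms and tail effects. With two classes, the source can improve on $n_Q$ target observations once $n_P\gg n_Q$. With three classes, one needs
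$$n_P\gg n_Q^{2d/(2\beta+d)},$$
even if the transfer function is known. For large $d$, this is almost $n_Q^2$. The lower bound applies under any weakening of (1). It also holds under the stronger requirement that each transfer function be a subgradient of a $\phi$-strongly convex function.

Minimax rates for binary transfer were also obtained by Cai and Wei (2021), Kpotufe and Martinet (2021) and Fan, Gao and Klusowski (2023). Lang and Liu (2025) study a generalisation of label shift with smoothness imposed on the source. In regression, Halconruy, Bobbia and Lejamtel (2026) consider cellwise transfer, and Xiang, Zhou and Yang (2026) consider known linear operators as links. Ray and Schmidt-Hieber (2016) treat irregular scalar links. Monotone vector fields have been used for parametric estimation by Juditsky and Nemirovski (2019), and for multiclass calibration by Bao, Eshraghi and Wang (2026). We know of no earlier result in which a known strongly monotone link slows the minimax rate.

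Several of our tools are classical. The passage from $\epsilon^2$ to $\epsilon$ is related to the theorem of Brøndsted and Rockafellar (1965) on approximate subgradients. Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), within hypercube constructions like those of Audibert and Tsybakov (2007) and RCS. The upper bound uses the parametrisation of monotone maps due to Minty (1962).

Section 2 states the main results, and Section 3 describes a classifier that attains the rates. Section 4 lists what remains open. The upper bounds are proved in Section 5 and the lower bounds in Sections 6 and 7.

We write $[n]:=\{1,\dots,n\}$, $\log_+x:=\max(\log x,1)$ and $x_+:=\max(x,0)$. Norms are Euclidean, $B_r(x)$ is an open ball, and $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameter $\theta$ defined below.

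## 2 Statistical setting and main results

Let $P$ and $Q$ be distributions on $\mathbb R^d\times[K]$, with marginals $\mu_P,\mu_Q$ and vectors of conditional class probabilities $\eta_P,\eta_Q:\mathbb R^d\to\mathcal S$. We observe independent samples of sizes $n_P,n_Q\ge1$ from $P$ and $Q$. For $z\in\mathcal S$, let $\mathrm{reg}(z,a):=\max_bz_b-z_a$, and let $\mathrm{gap}(z)$ be the difference between the two largest coordinates of $z$. The excess risk of a classifier $f:\mathbb R^d\to[K]$ is
$$\mathcal E(f):=\int\mathrm{reg}\bigl(\eta_Q(x),f(x)\bigr)\,d\mu_Q(x).$$

A decision tree partition is obtained from $\{\mathbb R^d\}$ by repeatedly splitting a cell with an axis-parallel hyperplane. Let $\mathcal G_\phi$ be the set of Borel maps $g:\mathcal S\to\mathcal S$ satisfying (1). Our four assumptions are multiclass versions of those of RCS.

**Assumption 1 (Transfer).** There are a decision tree partition $\{\mathcal X_1^*,\dots,\mathcal X_{L^*}^*\}$ and $g_1,\dots,g_{L^*}\in\mathcal G_\phi$ such that $\|\eta_P-g_\ell\circ\eta_Q\|\le\Delta$ on $\mathcal X_\ell^*$.

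**Assumption 2 (Marginals).** For $R\in\{P,Q\}$, the lower density $\omega_R(x):=\inf_{r\in(0,1)}\mu_R(B_r(x))/r^{d_R}$ satisfies $\mu_Q(\omega_R<\xi)\le C_{P,Q}\,\xi^{\gamma_R}$ for all $\xi>0$.

**Assumption 3 (Margin).** For all $\zeta>0$, we have $\mu_Q(\mathrm{gap}\circ\eta_Q<\zeta)\le C_{\mathrm M}\zeta^\alpha$.

**Assumption 4 (Smoothness).** For all $x,x'$, we have $\|\eta_Q(x)-\eta_Q(x')\|\le C_{\mathrm S}\|x-x'\|^\beta$.

Here $1\le d_Q\le d_P\le d$, $\beta\in(0,1]$, $\alpha,\gamma_P,\gamma_Q>0$ and $C_{P,Q},C_{\mathrm M},C_{\mathrm S}\ge1$. Let $\theta$ consist of these parameters and $K$. Thus $\theta$ includes $d$, but not $\Delta$, $\phi$ or $L^*$. Write $\mathcal P$ for the set of pairs $(P,Q)$ satisfying Assumptions 1–4, and define
$$\kappa:=2+d_P\Bigl(\frac1\beta-\frac2d\Bigr)_+,\qquad D:=d_Q-\alpha\beta\Bigl(1-\frac1{\gamma_Q}\Bigr),\qquad d':=d-\mathbb 1_{\{L^*>1\}}.$$

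**Theorem 1.** *Let $K\ge3$ and $\phi\in(0,1/2]$. For $j\in\{\mathrm L,\mathrm U\}$, put*
$$A^j:=\Bigl(\frac{a_0^j}{\phi^\kappa n_P}\Bigr)^{\frac{1+\alpha}{\kappa+d_P/\beta+\alpha/\gamma_P}}+\Bigl(\frac{L^*a_1^j}{\phi^{(K-2)/2}n_Q}\Bigr)^{\frac{1+\alpha}{K+\alpha}}+\Bigl(\frac\Delta\phi\Bigr)^{1+\alpha},\qquad B^j:=\Bigl(\frac{a_2^j}{n_Q}\Bigr)^{\frac{1+\alpha}{2+d_Q/\beta+\alpha/\gamma_Q}},$$
*where $a_0^{\mathrm L}:=\log_+^{-2d_P/\beta}n_P$, $a_1^{\mathrm L}=a_2^{\mathrm L}:=1$, $a_0^{\mathrm U}:=\log_+^{1+d_P/\beta}n_P$, $a_1^{\mathrm U}:=\log_+(n_P+n_Q)$ and $a_2^{\mathrm U}:=\log_+n_Q$.*

*(a) Suppose that $0<D<\min(d',\,d_P+\alpha\beta/\gamma_P)$, and that $C_{P,Q}$ and $C_{\mathrm M}$ are large enough in terms of the rest of $\theta$. Then*
$$\inf_{\hat f}\sup_{(P,Q)\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\gtrsim A^{\mathrm L}\wedge B^{\mathrm L}.$$

*(b) Suppose that $\gamma_P>\beta/(\kappa\beta+d_P)$ and $\gamma_Q>\beta/(2\beta+d_Q)$. Then*
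$$\inf_{\hat f}\sup_{(P,Q)\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\lesssim A^{\mathrm U}\wedge B^{\mathrm U}.$$

The condition on $D$ holds, for instance, if $\gamma_Q>1$, $\alpha\beta\le d_Q$ and $d_Q\le d'$. The spare coordinate in the definition of $d'$ is needed only for the factor $L^*$. If the condition holds with $d$ in place of $d'$, then (a) holds for every $L^*$ with that factor omitted, because $\mathcal P$ increases with $L^*$.

For $\phi\le1/2$, the binary rate in Theorem 1 of RCS is obtained, up to logarithms, by replacing both $\kappa$ and $K$ with $2$. The change to $K$ in the second term reflects the need to learn a $(K-2)$-dimensional surface in each cell.

The change to $\kappa$ has a different cause. It appears in full at $K=3$, and we prove it with a single transfer function that is known to the learner. Unlike the binary exponent, $\kappa$ depends on the ambient dimension. As $d\to\infty$ with $d_P$ fixed, $\kappa+d_P/\beta$ tends to $2+2d_P/\beta$, so the dimension of the source is in effect doubled.

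Like that of RCS, our lower bound uses marginals with atoms. The next result shows that the first penalty does not depend on this device. For $g\in\mathcal G_\phi$, let $\mathcal U_g$ be the set of pairs satisfying Assumptions 3 and 4 for which $\eta_P=g\circ\eta_Q$ and both marginals are uniform on $[0,1]^d$.

**Theorem 2.** *Let $K\ge5$, $d>2\beta$, $\alpha\beta\le1$ and $\phi\in(0,1/2]$, and let $C_{\mathrm M}$ be large enough in terms of $K,d,\alpha,\beta$. Put*
$$\Psi(u,v):=\min\bigl\{u\,\phi^{-1/2}n_P^{-\beta/(2d)},\ (v/n_Q)^{\beta/(2\beta+d)}\bigr\}^{1+\alpha}.$$
*Then*
$$\Psi(\log_+^{-3}n_P,\,1)\lesssim\sup_{g\in\mathcal G_\phi}\,\inf_{\hat f}\,\sup_{(P,Q)\in\mathcal U_g}\mathbb E\,\mathcal E(\hat f)\lesssim\Psi(\log_+n_P,\,\log_+n_Q).$$

The rate $n^{-\beta/(2d)}$ is familiar from Birgé and Massart (1993), where it describes the suboptimal behaviour of minimum contrast estimators over large function classes. Here no procedure can improve on it by more than a logarithmic factor.

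## 3 Methodology and upper bound

With two classes, $g(z)-g(1/2)$ has a constant sign on each side of the decision boundary, so local averaging of source labels is harmless. This is no longer true for $K\ge3$. We instead search for a candidate regression function whose residuals are nearly orthogonal to all Hölder functions near the test point. This is a local, nonparametric form of the variational inequality method of Juditsky and Nemirovski (2019). Following RCS, we then calibrate by empirical risk minimisation on the target sample.

We first discretise $\mathcal G_\phi$. Call a set $\Gamma\subseteq\mathcal S\times\mathcal S$ *$t$-monotone* if
$$\langle u-u',z-z'\rangle\ge\tfrac\phi2\|z-z'\|^2$$
whenever $(z,u),(z',u')\in\Gamma$ satisfy $z_a-z_b\ge3t$ and $z_a'-z_b'\le t$ for some $a,b\in[K]$.

**Lemma 3.** *For $t\in(0,1]$, there is a collection $\mathcal C_t$ of compact $t$-monotone sets such that the graph of every $g\in\mathcal G_\phi$ lies in one of them, and*
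$$\log|\mathcal C_t|\lesssim(\phi t^2)^{-(K-2)/2}\log_+\{1/(\phi t)\}.$$

Let $(X_i,Y_i)_{i\in[n_P]}$ be the source sample, and set $\Lambda:=\log_+n_P$ and $\nu:=\min(1/2,\beta/d)$. Given $x$, let $(i)$ be the index of its $i$th nearest neighbour, with ties broken by index, and let $r_k:=\|X_{(k)}-x\|$. Let $\mathcal H$ be the set of $\beta$-Hölder maps from $\mathbb R^d$ to $\mathbb R^K$ with constant one. A sequence $(\xi_i)$ in $\mathbb R^K$ is *small at $x$* if, for every $k\in[n_P]$,
$$\Bigl\|\frac1k\sum_{i\le k}\xi_{(i)}\Bigr\|\le C_0\sqrt{\frac\Lambda k},\qquad\sup_{F\in\mathcal H}\frac1k\sum_{i\le k}\bigl\langle\xi_{(i)},F(X_{(i)})-F(x)\bigr\rangle\le\frac{C_0\Lambda r_k^\beta}{k^\nu}.\tag{2}$$
The constant $C_0$ is chosen in Lemma 5.

Let $h$ assign a compact set $h(x)\subseteq\mathcal S\times\mathcal S$ to each $x$, and be constant on the cells of a decision tree partition. A label $b$ is *feasible at $x$* if there exist $\tilde\eta:\mathbb R^d\to\mathcal S$ satisfying Assumption 4 and vectors $\tilde u_i,\tilde v_i$ such that:

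* $(\tilde\eta(X_i),\tilde v_i)\in h(X_i)$ and $\|\tilde u_i-\tilde v_i\|\le\Delta$ for all $i$;
* the sequence $(e_{Y_i}-\tilde u_i)$ is small at $x$;
* $\mathrm{reg}(\tilde\eta(x),b)=0$.

Let $\hat f_h(x)$ be the smallest feasible label, or $1$ if there is none. This is measurable. Indeed, once the ordering, the labels and the sets $h(X_i)$ are fixed, feasibility is a closed condition by the Arzelà–Ascoli theorem.

**Proposition 4.** *Let $(P,Q)\in\mathcal P$, let $\epsilon\in(0,1]$ satisfy $\epsilon\ge8\Delta/\phi$, and let $\mathcal T:=\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$. Suppose that, on each $\mathcal X_\ell^*$, the set $h(x)$ contains the graph of $g_\ell$ and is $t$-monotone for all $t\in\mathcal T$. Then, for some $C_1$ depending only on $\theta$,*
$$\mathbb E\,\mathcal E(\hat f_h)\lesssim\epsilon^{1+\alpha}+n_P^{-(1+\alpha)}+\sum_{t\in\mathcal T}t\,\mu_Q(\omega_P<w_t),\qquad w_t:=\frac{C_1\Lambda^{1+d_P/\beta}}{n_P\,\phi^\kappa\,t^{\kappa+d_P/\beta}}.$$

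To define the final classifier, take $\epsilon:=8(A^{\mathrm U})^{1/(1+\alpha)}$, and let $\mathcal C$ consist of all intersections $\bigcap_{t\in\mathcal T}\Gamma_t$ with $\Gamma_t\in\mathcal C_t$. Let $\mathcal F$ be the set of classifiers $\hat f_h$, where $h$ takes values in $\mathcal C$ and its tree has $L^*$ cells. Choose $\hat f\in\mathcal F$ to minimise the number of errors on the target sample. If $\epsilon>1$, any classifier will do.

## 4 Conclusion

For two classes, a lower bound on the slope of the transfer function lets the source sample benefit fully from the smoothness of the target. For three or more classes it does not, and Theorem 1 identifies the loss. The transfer functions that cause the first penalty are very steep or discontinuous, as the binary theory allows them to be.

Some questions remain open. We have not closed the logarithmic gaps, or proved the lower bound outside the stated range of $D$. We do not know whether Theorem 2 holds for $K\in\{3,4\}$. Finally, our classifier serves to show that the lower bound is sharp. It uses the parameters of the class, and we make no claim about its computational cost.

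## 5 Proofs of the upper bounds

### 5.1 Discretising the transfer functions

We use the following theorem of Debrunner and Flor (1964). Let $\mathbb B\subseteq\mathbb R^K$ be compact and convex, and let $y:\mathbb B\to\mathbb R^K$ be continuous. Let $\mathcal M\subseteq\mathbb R^K\times\mathbb B$ satisfy $\langle q-q',z-z'\rangle\ge0$ for all $(z,q),(z',q')\in\mathcal M$. Then some $v\in\mathbb B$ satisfies $\langle q-v,z-y(v)\rangle\ge0$ for all $(z,q)\in\mathcal M$.

*Proof of Lemma 3.* Let $\rho:=\phi t^2/8$, and let $\mathbb B$ be the closed ball of radius $2$ about the origin. For $a\ne b$, consider the $(K-2)$-dimensional affine space
$$H_{ab}:=\Bigl\{y\in\mathbb R^K:\sum_cy_c=1,\ y_a-y_b=2t\Bigr\}.$$
Let $\Pi$ be the orthogonal projection onto the parallel linear space. Fix a $2\sqrt\rho$-net $\mathcal W_{ab}$ of $\{w\in H_{ab}:\|w\|\le3\}$ and a $\rho/10$-net $\mathcal V$ of $\mathbb B$, both of minimal size.

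For $g\in\mathcal G_\phi$, the map $z\mapsto g(z)-\phi z$ is monotone and takes values in $\mathbb B$. For each $w\in\mathcal W_{ab}$, apply the theorem above with $y(v)=w-\Pi v$, and round $v$ to $\mathcal V$. The inner product is $10$-Lipschitz in $v$. We therefore obtain $v=v_{a,b,w}\in\mathcal V$ such that
$$\langle u-\phi z-v,\ z-w+\Pi v\rangle\ge-\rho\tag{3}$$
for all $(z,u)$ in the graph of $g$.

To each array $(v_{a,b,w})$ with entries in $\mathcal V$, associate the compact set $\Gamma$ of points $(z,u)\in\mathcal S\times\mathcal S$ that satisfy all the inequalities (3). These sets form $\mathcal C_t$. Every graph lies in one of them. The bound on their number follows from $|\mathcal W_{ab}|\lesssim\rho^{-(K-2)/2}$ and $\log|\mathcal V|\lesssim\log(1/\rho)$.

It remains to prove $t$-monotonicity. Take $(z,u),(z',u')\in\Gamma$ with $z_a-z_b\ge3t$ and $z_a'-z_b'\le t$, and put $q:=u-\phi z$ and $q':=u'-\phi z'$. Choose $\lambda\in(0,1)$ with $\bar z:=\lambda z+(1-\lambda)z'\in H_{ab}$, and let $\bar q:=\lambda q+(1-\lambda)q'$. Then
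$$\lambda(1-\lambda)\ge\frac{t^2}{2\|z-z'\|^2}.$$
Choose $w\in\mathcal W_{ab}$ within $2\sqrt\rho$ of $\bar z+\Pi\bar q$, and put $v:=v_{a,b,w}$ and $y:=w-\Pi v\in H_{ab}$. Averaging (3) over the two points gives
$$-\rho\le\langle\bar q-v,\bar z-y\rangle+\lambda(1-\lambda)\langle q-q',z-z'\rangle.$$
Since $\bar z-y$ is in the range of $\Pi$, the inequality $\langle r,s\rangle\le\|r+s\|^2/4$ gives
$$\langle\bar q-v,\bar z-y\rangle=\langle\Pi(\bar q-v),\bar z-y\rangle\le\tfrac14\|\bar z+\Pi\bar q-w\|^2\le\rho.$$
Hence $\langle q-q',z-z'\rangle\ge-4\rho\|z-z'\|^2/t^2=-\frac\phi2\|z-z'\|^2$, which is the required inequality. ∎

### 5.2 Excess risk of a correctly calibrated classifier

**Lemma 5.** *If $C_0$ is large enough in terms of $\theta$, then for each $x$ the sequence $\xi_i:=e_{Y_i}-\eta_P(X_i)$ is small at $x$ with probability at least $1-n_P^{-(1+\alpha)}$.*

*Proof.* Condition on the covariates and fix $k$. The first quantity in (2) has mean at most $k^{-1/2}$.

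For the second, we may assume that $r_k>0$. Subdivide the cube of side $2r_k$ centred at $x$ dyadically, down to level $J:=\lceil d^{-1}\log_2k\rceil$. Write $F(X_{(i)})-F(x)$ as a telescoping sum along the centres of the cubes containing $X_{(i)}$. The $j$th increment is constant on each of the $2^{jd}$ cubes at level $j$, and has norm $\lesssim(2^{-j}r_k)^\beta$. The remainder has norm $\lesssim(2^{-J}r_k)^\beta$.

The sum of the $\xi_{(i)}$ over a cube containing $m$ of the $k$ points has expected norm at most $\sqrt m$. By Cauchy–Schwarz, the mean of the supremum is therefore
$$\lesssim r_k^\beta\Bigl\{2^{-J\beta}+\sum_{j=1}^J2^{-j\beta}(2^{jd}/k)^{1/2}\Bigr\}\lesssim\Lambda r_k^\beta k^{-\nu}.$$
Changing one label alters the two quantities by at most $\sqrt2/k$ and $\sqrt2r_k^\beta/k$ respectively. The bounded differences inequality and a union bound over $k$ complete the proof. ∎

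*Proof of Proposition 4.* Fix $t\in\mathcal T$ and $x$ with $\omega_P(x)\ge w_t$. We claim that
$$\mathbb P\bigl\{\mathrm{reg}(\eta_Q(x),\hat f_h(x))\ge4t\bigr\}\le2n_P^{-(1+\alpha)}.\tag{4}$$
For a large constant $C$ and a small constant $c$, define
$$k:=\lceil C\Lambda(\phi t)^{-2}\rceil,\qquad r^\beta:=c\,t(\phi t)^{1-2\nu}/\Lambda.$$
Since $\kappa=2+(1-2\nu)d_P/\beta$, we have $n_P\mu_P(B_r(x))\ge n_Pw_tr^{d_P}\ge2k$ if $C_1$ is large enough. By Chernoff's bound, $r_k\le r$ except with probability $e^{-k/4}\le n_P^{-(1+\alpha)}$. We work on this event and that of Lemma 5.

The true regression functions show that some label is feasible. Hence $b:=\hat f_h(x)$ is feasible, with witnesses $\tilde\eta,\tilde u_i,\tilde v_i$, say. Suppose that $\eta_{Q,a}(x)-\eta_{Q,b}(x)\ge4t$ for some $a$, and let $F:=\eta_Q-\tilde\eta$. Then $\|F(x)\|\ge2t$.

We may assume that $2C_{\mathrm S}r^\beta\le t$. For $i\le k$, it follows that $\|F(X_{(i)})\|\ge\|F(x)\|/2\ge t$, and that $t$-monotonicity applies with $z=\eta_Q(X_{(i)})$ and $z'=\tilde\eta(X_{(i)})$. As $t\ge8\Delta/\phi$,
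$$\bigl\langle\eta_P(X_{(i)})-\tilde u_{(i)},F(X_{(i)})\bigr\rangle\ge\frac\phi2\|F(X_{(i)})\|^2-2\Delta\|F(X_{(i)})\|\ge\frac{\phi t}8\|F(x)\|.$$
But $(\eta_P(X_i)-\tilde u_i)$ is the difference of two small sequences. The average of the left-hand side over $i\le k$ is therefore at most
$$2C_0\sqrt{\Lambda/k}\,\|F(x)\|+4C_{\mathrm S}C_0\Lambda r^\beta k^{-\nu}\le2C_0\bigl(C^{-1/2}+cC_{\mathrm S}\bigr)\phi t\|F(x)\|.$$
For suitable $C$ and $c$ this is a contradiction, which proves (4).

A regret in $(0,4\epsilon)$ forces $\mathrm{gap}(\eta_Q(x))<4\epsilon$, so such regrets contribute at most $C_{\mathrm M}(4\epsilon)^{1+\alpha}$. By (4), regrets in $[4t,8t)$ contribute at most $8t\{\mu_Q(\omega_P<w_t)+2n_P^{-(1+\alpha)}\}$ in expectation. Summing over $t\in\mathcal T$ gives the result. ∎

### 5.3 Completion of the proofs of the upper bounds

*Proof of Theorem 1(b).* We first show that $\mathbb E\,\mathcal E(\hat f)\lesssim A^{\mathrm U}$. We may assume that $\epsilon=8(A^{\mathrm U})^{1/(1+\alpha)}\le1$. Then $L^*\le n_Q$, and both $1/\phi$ and $1/\epsilon$ are at most $n_P$.

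By Lemma 3, some $\hat f_h\in\mathcal F$ satisfies the hypotheses of Proposition 4. By Assumption 2 and the condition $\gamma_P(\kappa+d_P/\beta)>1$, the sum in that proposition is $\lesssim\epsilon w_\epsilon^{\gamma_P}\lesssim\epsilon^{1+\alpha}$. Thus $\mathbb E\,\mathcal E(\hat f_h)\lesssim\epsilon^{1+\alpha}$.

The classifier $\hat f_h$ depends on $h$ only through its values at the source covariates. Each split of the tree involves choosing a cell, an axis and one of $n_P+1$ positions. Hence
$$\log(2|\mathcal F|)\lesssim L^*\log\{L^*d(n_P+1)\}+L^*\sum_{t\in\mathcal T}\log|\mathcal C_t|\lesssim\frac{L^*a_1^{\mathrm U}}{(\phi\epsilon^2)^{(K-2)/2}}\le n_Q\epsilon^{2+\alpha}.$$

Let $f^*$ be a Bayes classifier. For every $f$ and $\zeta>0$, we have $\mathcal E(f)\ge\zeta\{\mu_Q(f\ne f^*)-C_{\mathrm M}\zeta^\alpha\}$. Therefore $\mu_Q(f\ne f^*)\lesssim\mathcal E(f)^{\alpha/(1+\alpha)}$, and this bounds the second moment of the excess loss. Bernstein's inequality and a union bound, as in Proposition 12 of RCS, now give the following. Conditionally on the source sample, with probability at least $1-\delta$,
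$$\mathcal E(\hat f)\lesssim\min_{f\in\mathcal F}\mathcal E(f)+\Bigl\{\frac{\log(2|\mathcal F|/\delta)}{n_Q}\Bigr\}^{\frac{1+\alpha}{2+\alpha}}.$$
Integrating over $\delta$ yields $\mathbb E\,\mathcal E(\hat f)\lesssim\epsilon^{1+\alpha}\lesssim A^{\mathrm U}$.

To obtain $B^{\mathrm U}$, apply $\hat f_h$ to the target sample, with $\Delta=0$, $\phi=1$ and $h$ equal to the diagonal of $\mathcal S\times\mathcal S$. In the proof of (4) we then have $\eta_Q(X_i)-\tilde u_i=F(X_i)$. The first inequality in (2) gives $\|F(x)\|\le2C_0\sqrt{\Lambda/k}+2C_{\mathrm S}r^\beta$, so we may take $r^\beta=ct$. Proposition 4 thus holds with $n_Q$ and $\omega_Q$ in place of $n_P$ and $\omega_P$, and with
$$w_t=\frac{C_1\log_+n_Q}{n_Qt^{2+d_Q/\beta}}.\tag{5}$$
Taking $\epsilon^{1+\alpha}=B^{\mathrm U}$ and summing as before completes the proof. ∎

*Proof of the upper bound in Theorem 2.* Here $d_P=d_Q=d$ and $\kappa=d/\beta$, and the lower densities are $\gtrsim1$ on the cube. Let $h$ be the closure of the graph of $g$. The sum in Proposition 4 vanishes when $\epsilon=C\Lambda\phi^{-1/2}n_P^{-\beta/(2d)}$ with $C$ large. With (5), it vanishes when $\epsilon=C(n_Q^{-1}\log_+n_Q)^{\beta/(2\beta+d)}$. In either case the resulting bound is trivial if $\epsilon>1$. ∎

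## 6 Proof of the lower bound in Theorem 1

### 6.1 Coordinates and a version of Assouad's lemma

Let $c_K:=1/(20K)$ and
$$z^0:=\Bigl(\frac25,\frac25,\frac1{5(K-2)},\dots,\frac1{5(K-2)}\Bigr).$$
Let $V:=\{y\in\mathbb R^K:\sum_ay_a=0,\ y_1=y_2\}$. This space has dimension $p:=K-2$, and we fix an orthonormal basis $v_0,\dots,v_{p-1}$. For $y\in V$ and $t\in\mathbb R$, write
$$[y,t]:=z^0+y+t(e_1-e_2)/\sqrt2.$$

If $\|y\|,|t|\le c_K$, then $[y,t]$ lies in $\mathcal S$, has all coordinates at least $1/(10K)$, and has gap $\sqrt2|t|$. Its most likely label is $1$ if $t>0$ and $2$ if $t<0$. For two such vectors, comparison with the $\chi^2$-divergence gives
$$\mathrm{KL}(z,z')\le10K\|z-z'\|^2.\tag{6}$$

**Lemma 6.** *Let $\sigma$ be uniform on $\{-1,1\}^m$, and let $(P,Q)$ be a random member of a given class, with $\mu_Q$ non-random. Suppose that $\eta_Q(x)=[y(x),\sigma_jt(x)]$ on disjoint non-random sets $E_j$, $j\in[m]$, where $\|y(x)\|\le c_K$ and $t(x)\in[0,c_K]$ is non-random. Suppose also that, for each $j$, the laws of the data given $\sigma_j=1$ and given $\sigma_j=-1$ are within $1/2$ in total variation. Then the minimax excess risk over the class is at least $\frac14\sum_j\int_{E_j}t\,d\mu_Q$.*

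*Proof.* For $x\in E_j$ with $t(x)>0$, the label $\hat f(x)$ provides a test of $\sigma_j$. It therefore differs from the Bayes label with probability at least $1/4$. Each such error costs at least $t(x)$. Now integrate over $x$. ∎

### 6.2 Transfer function construction

Let $F$ be convex on $V\times\mathbb R$. Let $(F_y,F_t)$ be a Borel selection of its subgradient, with norm at most $2c_K$ whenever $[y,t]\in\mathcal S$. Define
$$g_F([y,t]):=\bigl[\phi y+F_y(y,t),\ \phi t+F_t(y,t)\bigr].$$
This map satisfies (1). Since $\phi\le1/2$, every coordinate of $(1-\phi)z^0+\phi z$ is at least $2c_K$ for $z\in\mathcal S$. Hence $g_F\in\mathcal G_\phi$. All our transfer functions have this form.

The next lemma shows that such a map can flatten the graph of a Lipschitz function.

**Lemma 7.** *Let $\mathcal Y\subseteq V$ be compact, let $\epsilon\le c_K$, and let $\psi:\mathcal Y\to[-\epsilon,\epsilon]$ be $\Theta$-Lipschitz. Put $G:=\phi(1+\Theta^2)$, and suppose that $(G\vee1)\|y\|\le c_K$ on $\mathcal Y$. Then there is $g\in\mathcal G_\phi$ such that, for all $y\in\mathcal Y$,*
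$$g([y,\psi(y)])=[Gy,0],\qquad\text{and}\qquad g([y,-\epsilon])=[Gy,-2\phi\epsilon]\ \text{ if }\psi(y)=\epsilon.$$

*Proof.* Define
$$F(y,t):=\max_{y'\in\mathcal Y}\Bigl\{\frac{G-\phi}2\bigl(\|y\|^2-\|y-y'\|^2\bigr)+\frac\phi2\bigl((t-\psi(y'))^2-t^2\bigr)\Bigr\}.$$
The expression in braces is affine in $(y,t)$. Its gradient is $((G-\phi)y',-\phi\psi(y'))$, which has norm at most $2c_K$. Thus $F$ is convex, and every maximiser $y'$ provides a subgradient.

At $(y,\psi(y))$, the choice $y'=y$ is a maximiser because $G-\phi=\phi\Theta^2$. At $(y,-\epsilon)$ with $\psi(y)=\epsilon$, the same choice maximises each of the two terms. Use $y'=y$ at these points and the lexicographically smallest maximiser elsewhere. Then $g:=g_F$ has the stated values. ∎

### 6.3 Marginal and target regression function construction

Let $\lambda:=2^{-1/D}$, so that $\lambda^{d'}<1/2$, and let $M\in\mathbb N$. Consider words $s\in\{-1,1\}^j$ of length $|s|=j\in\{0,\dots,M\}$, with $s_i:=0$ for $i>|s|$. Words of length $M$ are called *terminal*. Let $\mathbf b_0,\dots,\mathbf b_{d'-1}$ be the first $d'$ coordinate vectors of $\mathbb R^d$, and set
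$$x_s:=\sum_{i\ge1}s_i\lambda^i\,\mathbf b_{i\bmod d'}.$$
If $s$ and $s'$ first differ at position $i$, then summing geometric series gives
$$\tau\lambda^i\le\|x_s-x_{s'}\|\le\frac{2\lambda^i}{1-\lambda},\qquad\tau:=\frac{1-2\lambda^{d'}}{1-\lambda^{d'}}>0.\tag{7}$$

For $R\in\{P,Q\}$, let $\mu_R$ give $x_s$ mass proportional to $\lambda^{|s|(d_R+\alpha\beta/\gamma_R)}$. There are $\lambda^{-jD}$ words of length $j$, and $D<d_R+\alpha\beta/\gamma_R$, so both normalising constants are of order one. By the definition of $D$, the words of length $j$ have total target mass $\asymp\lambda^{j\alpha\beta}$.

Let $|s|=j$ and $r\in(0,1)$. If $r\lesssim\lambda^j$, we bound $\mu_R(B_r(x_s))$ below by the mass of $x_s$. Otherwise, by (7), the ball contains $x_{s'}$ for a proper prefix $s'$ of $s$ with $\lambda^{|s'|}\asymp r$. The two cases together give
$$\omega_R(x_s)\gtrsim\lambda^{j\alpha\beta/\gamma_R}.$$
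Summing over $j$ shows that Assumption 2 holds when $C_{P,Q}$ is large.

This argument remains valid after either of the following modifications.

* **(M1)** When $d'=d-1$, each terminal atom of both measures may be moved by at most $\lambda^M$ along the last coordinate axis.
* **(M2)** Let $\bar r:=\tau\lambda^M/4$. Each terminal source atom, of mass $\pi$ say, may be replaced by a measure of the same mass that gives $B_r(x_s)$ mass at least $\pi(r/\bar r)^{d_P}$ for all $r\le\bar r$.

Let $\vartheta\in(0,1/4]$ be a constant depending only on $K$, chosen in Lemma 9. Let $c_0$ be a small constant, and set $\delta:=c_0\lambda^{M\beta}$ and $\epsilon:=\vartheta\delta$. We take
$$\eta_Q(x_s):=\begin{cases}[y_s,\ c_0\lambda^{|s|\beta}]&\text{if }|s|<M,\\ [y_s,\ \pm\epsilon]&\text{if }|s|=M.\end{cases}\tag{8}$$
The signs and the vectors $y_s$ are specified below. The gap at $x_s$ is $\asymp\lambda^{|s|\beta}$, so Assumption 3 holds when $C_{\mathrm M}$ is large.

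If two words first differ at position $i$, then their values of $t$ in (8) differ by at most $2c_0\lambda^{(i-1)\beta}$. By (7), the Hölder constant of this coordinate is $\lesssim c_0$. In each construction we will ensure that $\eta_Q$ has Hölder constant at most $1/K$ on the finite support of $\mu_P+\mu_Q$. We then extend each coordinate by McShane's (1934) theorem and project onto $\mathcal S$, which gives Assumption 4.

The terminal atoms have total target mass $\asymp\epsilon^\alpha$, so Lemma 6 will give a lower bound of order $\epsilon^{1+\alpha}$. Each has target mass $\asymp\epsilon^{d_Q/\beta+\alpha/\gamma_Q}$ and source mass $\pi\asymp\epsilon^{d_P/\beta+\alpha/\gamma_P}$. For the rest of this section, $c$ is a sufficiently small constant, chosen after $c_0$, and we assume that
$$n_Q\,\epsilon^{2+d_Q/\beta+\alpha/\gamma_Q}\le c.\tag{9}$$
In particular, $\epsilon$ is small. By (6) and Pinsker's inequality, changing the sign at one terminal atom changes the law of the target sample by at most $1/4$ in total variation.

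### 6.4 Difficulty of using the source sample

**Lemma 8.** *Suppose that (9) holds and that $n_P\phi^\kappa\epsilon^{\kappa+d_P/\beta+\alpha/\gamma_P}\le c\,a_0^{\mathrm L}$. Then the minimax excess risk is $\gtrsim\epsilon^{1+\alpha}$, even over pairs with $\eta_P=g\circ\eta_Q$ for a single known $g\in\mathcal G_\phi$.*

*Proof.* **The transfer function.** Set
$$J:=\bigl\lceil(1+d/\beta)\log\{1/(\phi\epsilon)\}\bigr\rceil,\qquad b:=8\phi\epsilon^2J/c_K,\qquad H:=Jb.$$
Since $\phi\epsilon$ is small, $H\le\epsilon$. Let $\mathcal Y:=\{kbv_0:k=0,\dots,J\}$ and $\psi(kbv_0):=(-1)^k\epsilon$, so that we may take $\Theta=2\epsilon/b$. Then $GH=\phi H+c_K/2\le c_K$. Let $g$ be given by Lemma 7.

**The source marginal.** Put $\rho:=(KH)^{1/\beta}$ and $r_0:=\min\{\bar r,\rho(\phi\epsilon)^{-2/d}\}$. Let $U$ be a spherically symmetric random vector in $\mathbb R^d$ with $\mathbb P(\|U\|<r)=(r/\bar r)^{d_P}$ for $r\le\bar r$. Set $U':=0$ if $\|U\|<r_0$. Otherwise, obtain $U'$ by rounding each coordinate of $U$ towards zero to a multiple of $\rho$. In this second case $U'\ne0$, because $(\phi\epsilon)^{-2/d}>\sqrt d$.

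Spread the source mass of each terminal atom according to the law of $x_s+U'$. This is allowed by (M2), since $\|U'\|\le\|U\|$. The point $x_s$ retains mass $\pi_0:=\pi(r_0/\bar r)^{d_P}$. We call the other new atoms its *satellites*. They exist only if $r_0<\bar r$.

Outside $B_{r_0}(0)$, the density of $U$ is $\lesssim\bar r^{-d_P}r_0^{d_P-d}$. Each satellite therefore has mass $\lesssim\pi_0(\rho/r_0)^d=\pi_0(\phi\epsilon)^2$. As $\rho/\bar r\asymp(\phi\epsilon J^2)^{1/\beta}$, each $x_s$ has $\lesssim(\phi\epsilon)^{-d/\beta}$ satellites, and
$$r_0/\bar r\lesssim J^{2/\beta}(\phi\epsilon)^{(1/\beta-2/d)_+}.$$
Consequently,
$$N:=n_P\pi_0(\phi\epsilon)^2\lesssim n_P\,\phi^\kappa\epsilon^{\kappa+d_P/\beta+\alpha/\gamma_P}J^{2d_P/\beta}.$$
If $\phi\epsilon\ge1/n_P$, then $J\lesssim\log_+n_P$, so $N\lesssim c$. Otherwise $N\le\phi\epsilon$. In both cases, $N$ can be made arbitrarily small by reducing $c$.

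**The prior.** Give the terminal words independent uniform signs $\sigma_s$, and use these in (8) with all $y_s=0$. Given the signs, draw independent variables $k_x$, one for each satellite. For a satellite $x$ of $x_s$, the law of $k_x$ is $\mathrm{Bin}(J,1/2)$ conditioned on $(-1)^{k_x}=\sigma_s$. Set
$$\eta_Q(x):=[k_xbv_0,\ \sigma_s\epsilon].$$

Two atoms attached to the same word are at least $\rho$ apart, and their values differ by at most $H=\rho^\beta/K$. Atoms attached to words that first differ at position $i$ are at least $\tau\lambda^i/2$ apart, and their values differ by at most $3c_0\lambda^{(i-1)\beta}$. The Hölder constant is thus at most $1/K$ if $c_0$ is small. Finally, set $\eta_P:=g\circ\eta_Q$.

**Testing a sign.** Fix a terminal word $s$. At a satellite $x$ of $x_s$, we have $\eta_P(x)=[Gk_xbv_0,0]$. The probability of any given sequence of fewer than $J$ labels at $x$ is therefore a polynomial in $k_x$ of degree less than $J$. Every such polynomial $q$ satisfies
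$$\sum_{k=0}^J(-1)^k\binom Jkq(k)=0,$$
so it has the same mean under both parities.

It follows that, given the covariates, the law of the satellite labels does not depend on $\sigma_s$ unless some satellite of $x_s$ is sampled at least $J$ times. Since $N$ is small, each satellite is sampled at most $1/e$ times in expectation. The exceptional event thus has probability $\lesssim(\phi\epsilon)^{-d/\beta}e^{-J}\le\phi\epsilon$.

At $x_s$ itself, $\eta_P$ equals $[0,0]$ or $[0,-2\phi\epsilon]$, according to the sign. By (6), the source labels there contribute a total variation distance $\lesssim\sqrt N$. The target sample contributes at most $1/4$, and no other observations depend on $\sigma_s$. Lemma 6 now applies. ∎

### 6.5 Difficulty of estimating the transfer functions, and completion of the proof

**Lemma 9.** *Suppose that (9) holds and that $n_Q\phi^{p/2}\epsilon^{K+\alpha}\le cL^*$. Then the minimax excess risk over $\mathcal P$ is $\gtrsim\epsilon^{1+\alpha}$, whatever the value of $n_P$.*

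*Proof.* Let $b:=\sqrt\phi\,\delta$, and let $I$ be the largest integer in $[0,M]$ with $b2^{I/p}\le c_0$. Put $I':=\min(M-I,\lfloor\log_2L^*\rfloor)$. In (8), take
$$y_s:=b\sum_{i=1}^Is_i2^{(I-i)/p}\,v_{i\bmod p}.$$
Then $\|y_s\|\lesssim c_0$, and the points $y_k$ with $k\in\{-1,1\}^I$ are at least $2b$ apart.

Suppose that $s$ and $s'$ first differ at position $i$. If $i>I$, then $y_s=y_{s'}$. Otherwise,
$$\|y_s-y_{s'}\|\lesssim b2^{(I-i)/p}\le c_0\lambda^{i\beta}.$$
The last inequality holds at $i=0$ and at $i=I$, and hence in between, because the logarithms of both sides are affine in $i$. So the Hölder requirement is met when $c_0$ is small.

Group the terminal words by their prefixes $(k,\ell)\in\{-1,1\}^I\times\{-1,1\}^{I'}$. Give all words in a group the same uniform sign $\sigma_{k,\ell}$, independently across groups. If $I'\ge1$, then $d'=d-1$, and we use (M1) to give each value of $\ell$ its own last coordinate. This can only increase the distances between atoms. A partition into $L^*$ parallel slabs then puts different values of $\ell$ in different cells.

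Fix a smooth function $\Phi$ on $V\times\mathbb R$, supported in the open unit ball, with $\Phi(y,t)=-t$ on the ball of radius $1/2$. Define
$$F_\ell(y,t):=\frac{c_K}2\bigl(\|y\|^2+\phi t^2\bigr)+(1+c_K)\vartheta b^2\sum_k\sigma_{k,\ell}\,\Phi\Bigl(\frac{y-y_k}b,\frac t\delta\Bigr).$$
The summands have disjoint supports. In the variables $(y,\sqrt\phi\,t)$, the Hessian differs from $c_K$ times the identity by $O(\vartheta)$. For $[y,t]\in\mathcal S$, we also have $\|\nabla F_\ell\|\le\sqrt2c_K+O(\vartheta)$. Both implied constants depend only on $K$. We can therefore choose $\vartheta$ so that $F_\ell$ is convex and $g_{F_\ell}\in\mathcal G_\phi$. Set $\eta_P:=g_{F_\ell}\circ\eta_Q$ on the cell of $\ell$, and use any one of these maps on unused cells.

At a terminal atom in group $(k,\ell)$, we have $t=\sigma_{k,\ell}\vartheta\delta$, and differentiation gives
$$\eta_P=[(\phi+c_K)y_k,\ 0].$$
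At a non-terminal atom, $t>\delta$ and all the summands vanish. Hence the law of the source sample does not depend on the signs.

There are $m=2^{I+I'}$ groups, of equal mass. By (6), changing one sign gives a Kullback–Leibler divergence $\lesssim n_Q\epsilon^{2+\alpha}/m$ for the target sample. If $I+I'=M$, this is $\lesssim c$ by (9). Otherwise $m\gtrsim L^*(\sqrt\phi\,\epsilon)^{-p}$, and it is $\lesssim c$ by hypothesis. Pinsker's inequality and Lemma 6 complete the proof. ∎

*Proof of Theorem 1(a).* Suppose first that (9) holds and that $\phi\epsilon\le\Delta$. Take $y_s=0$ and independent signs in (8), and let $g(z):=z^0+\phi(z-z^0)$. Put $\eta_P:=z^0$ at the terminal atoms and $\eta_P:=g\circ\eta_Q$ elsewhere. Assumption 1 holds, and the source sample carries no information about the signs. Lemma 6 again gives a lower bound of order $\epsilon^{1+\alpha}$.

Now let $T$ be any non-zero term of $A^{\mathrm L}$. As $M$ varies, $\epsilon$ runs through a geometric sequence. We may therefore choose $M$ so that $\epsilon^{1+\alpha}$ lies between two sufficiently small constant multiples of $T\wedge B^{\mathrm L}$. Then (9) holds. According to the choice of $T$, so does the hypothesis of Lemma 8, of Lemma 9 or of the previous paragraph. The minimax risk is thus $\gtrsim T\wedge B^{\mathrm L}$ for each $T$, and the result follows. ∎

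## 7 Proof of the lower bound in Theorem 2

On a connected support, $\eta_Q$ cannot jump between alternate vertices of a zigzag. We replace the two sets of vertices by the two strands of a double helix, along which $\eta_Q$ can move continuously.

Let $r$ be the reciprocal of an integer, and let $\epsilon:=c_0r^\beta$ for a small constant $c_0$. It suffices to prove a lower bound of order $\epsilon^{1+\alpha}$ when, for a sufficiently small $c$,
$$\phi\epsilon^2\le c\,n_P^{-\beta/d}\log_+^{-6}n_P,\qquad n_Q\epsilon^{2+d/\beta}\le c.\tag{10}$$
Define
$$J:=\lceil\log n_P\rceil+5,\qquad S:=12\cdot2^dJ,\qquad T:=SJ,\qquad H:=600\,\phi T^2\epsilon^2/c_K,$$
and define $\rho$ by $n_P(4\rho)^d=e^{-2}$. Since $T\asymp\log_+^2n_P$, condition (10) gives $H\le\epsilon$ and $H(T/\rho)^\beta\lesssim c$.

### 7.1 Transfer function construction

As $K\ge5$, the space $V$ has dimension at least three. For $\sigma=\pm1$ and $|w|\le T$, let
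$$\Xi_\sigma(w):=\sin(w/T)\,v_0+\sigma\{\cos(w)\,v_1+\sin(w)\,v_2\}.$$
The strands satisfy $\|\Xi_1(w)-\Xi_{-1}(w')\|\ge1/(2T)$. To see this, use the first coordinate if $|w-w'|\ge1$, and the other two if not.

Let $\mathcal Y$ consist of the points $H\chi\,\Xi_\sigma(w)$ with $\chi\in[0,1]$, and let $\psi$ take the value $\sigma\epsilon\chi$ at such a point. Consider two points $y,y'\in\mathcal Y$, with parameters $\chi\ge\chi'$. The last two coordinates show that $H(\chi-\chi')\le\|y-y'\|$. If the signs differ, then also
$$\frac{H\chi}{2T}\le\|y-y'\|+\sqrt2H(\chi-\chi')\le3\|y-y'\|.$$
So $\psi$ is well defined and Lipschitz, with $\Theta=12T\epsilon/H$. The choice of $H$ gives $\sqrt2H(G\vee1)\le c_K$. Let $g$ be the map from Lemma 7.

### 7.2 Target regression function construction

Let $w_0:=r\lfloor r^{\alpha\beta-1}\rfloor\asymp\epsilon^\alpha$, and divide $[0,w_0]\times[0,1]^{d-1}$ into cubes $E_j$ of side $r$. On $E_j$, put $\chi(x):=\{2\,\mathrm{dist}(x,\partial E_j)/r\}^\beta$ and
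$$W_j(x):=\sum_{k\in\mathbb Z^d}Z_{j,k}N_k(x),\qquad N_k(x):=\prod_{i=1}^d\bigl(1-|x_i/\rho-k_i|\bigr)_+.$$
The $Z_{j,k}$ are independent, and each is a sum of $J$ independent uniform variables on $[-S,S]$. The functions $N_k$ sum to one. Hence $|W_j|\le T$, and $W_j$ has Lipschitz constant $\lesssim T/\rho$.

With independent uniform signs $\sigma_j$, define $\eta_Q$ on the unit cube by
$$\eta_Q(x):=\begin{cases}\bigl[H\chi(x)\,\Xi_{\sigma_j}(W_j(x)),\ \sigma_j\epsilon\chi(x)\bigr]&\text{if }x\in E_j,\\ \bigl[0,\ c_0(x_1-w_0)^\beta\bigr]&\text{if }x_1>w_0.\end{cases}$$
Extend it to $\mathbb R^d$ by projection onto the cube, and set $\eta_P:=g\circ\eta_Q$.

Each piece has Hölder constant $\lesssim c_0+H(T/\rho)^\beta$, and adjacent pieces both equal $z^0$ where they meet. Thus Assumption 4 holds. Since $\alpha\le1/\beta$,
$$\mu_Q(\mathrm{gap}\circ\eta_Q<\zeta)\le w_0\min\{1,d(\zeta/\epsilon)^{1/\beta}\}+\min\{1,(\zeta/c_0)^{1/\beta}\}\lesssim\zeta^\alpha,$$
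so Assumption 3 holds too. Also, $\sum_j\int_{E_j}\epsilon\chi\asymp\epsilon^{1+\alpha}$. It remains to verify the total variation condition in Lemma 6.

### 7.3 Difficulty of distinguishing the strands

Fix $j$. Replace the target labels in $E_j$ by independent labels with law $z^0$. By (6), (10) and Pinsker's inequality, this changes each of the two laws by at most $1/8$. After the replacement, only the source labels in $E_j$ depend on $(\sigma_j,W_j)$.

Join two source covariates in $E_j$ if their $\ell_\infty$-distance is less than $2\rho$. By counting spanning trees, the probability that some connected component has at least $J$ points is at most
$$\binom{n_P}JJ^{J-2}(4\rho)^{d(J-1)}\le n_Pe^{2-J}\le e^{-3}.$$
Condition on covariates for which there is no such component. Different components involve disjoint sets of the variables $Z_{j,k}$, so their labels are independent given $\sigma_j$.

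Consider a component $X_1,\dots,X_m$, where $m<J$. By Lemma 7,
$$\eta_P(X_i)=\bigl[GH\chi(X_i)\,\Xi_{\sigma_j}(W_j(X_i)),\ 0\bigr].$$
The $a$th coordinate of this vector is a linear combination of the functions $\exp\{\mathrm iqW_j(X_i)\}$ with $q\in\{0,\pm1/T,\pm1\}$. The moduli of the coefficients sum to at most $z_a^0+3c_K\le2z_a^0$. The sign $\sigma_j$ multiplies exactly the terms with $q=\pm1$.

Expand the probability of a label sequence as a sum over frequencies $(q_1,\dots,q_m)$. A term depends on $\sigma_j$ only if an odd number of the $q_i$ equal $\pm1$. In that case $|\sum_iq_i|\ge1-J/T\ge1/2$. Write
$$\sum_iq_iW_j(X_i)=\sum_ku_kZ_{j,k}.$$
At most $2^dJ$ of the coefficients $u_k$ are non-zero, and they sum to $\sum_iq_i$. One of them therefore satisfies $S|u_k|\ge6$. Since $|\mathbb Ee^{\mathrm iuZ_{j,k}}|\le(S|u|)^{-J}$, independence gives
$$\Bigl|\mathbb E\exp\Bigl\{\mathrm i\sum_iq_iW_j(X_i)\Bigr\}\Bigr|\le6^{-J}.$$

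Summing over terms and label sequences, the two laws for this component are within $2^m6^{-J}\le3^{-J}$ in total variation. There are at most $n_P$ components. The overall distance is therefore at most $1/4+e^{-3}+n_P3^{-J}<1/2$, and Lemma 6 completes the proof. ∎
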